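\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ufx}{u_{\rm fx}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Fixed-Time Nonovershooting Stabilization of Right-Invertible Linear Plants: Smooth Static Feedback and the Sharp Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
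A nonovershooting stabilizer brings a plant to a setpoint on the boundary of its safe set. Polyakov and Krstic achieved this in a fixed time for the integrator chain, with gains selected from the initial state. We solve the problem for every controllable, right-invertible linear plant with unconstrained inputs and a one-sided constraint on each output. The invariant zeros and their directions define a time $T^*\in[0,\infty]$. For every $T>T^*$, one static feedback, smooth in the interior of the safe set, brings every interior state to the origin before time $T$ without overshoot. For $T<T^*$, not even open-loop controls can do so. The closed loop is output stable on the whole interior and Lyapunov stable on each of its closed subcones. For a single output, $T^*$ is finite exactly when there is no real zero, and $T^*=\pi/\omega$ when the zeros are one pair $\alpha\pm{\rm i}\omega$, in either half-plane. If no output has relative degree one, every $T>T^*$ remains achievable under continuous matched uncertainty with a known bound.
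\end{abstract}

\section{Introduction}

When a setpoint lies on a constraint, any overshoot violates safety. Linear designs that avoid overshoot are given in \cite{DB03,SN10}, and a backstepping design for strict-feedback systems in \cite{KB06}. These designs converge exponentially. A deadline was imposed in \cite{Abel22} through time-varying gains. Polyakov and Krstic \cite{PK22} instead combined the nonovershooting requirement with fixed-time stabilization \cite{Pol12}, in which one deadline serves all initial states. They upgraded a linear nonovershooting controller of the integrator chain to a homogeneous one, and later developed a finite-time upgrade for multi-input plants \cite{PK23}.

\subsection{Nonovershooting stabilization in a fixed time}
The design in \cite{PK22} has two restrictions. First, it is a family of feedbacks. One gain is selected so that an invariant subcone of the safe set contains the initial state. To obtain a fixed time, a second parameter is set from the initial state or from the past trajectory. Second, the plant has full relative degree, so it has no zeros.

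Zeros change the problem. The constrained outputs are the inputs of the zero dynamics, and they must bring that dynamics to rest without changing sign. Open-loop controllability under such constraints was characterized by Heemels and Camlibel \cite{HC07}, extending Brammer's theorem on positive controls \cite{Bra72}. Loh\'eac, Tr\'elat and Zuazua \cite{LTZ18} showed that a state constraint can force a positive minimal time even when the control is unbounded. On the feedback side, \cite{Mes26} characterizes, in terms of the internal dynamics, the exponentially stabilizing linear gains that satisfy prescribed barrier inequalities. The general construction of state-constrained feedback in \cite{Pri12} gives discontinuous laws that reach a neighborhood of the target.

These works leave two questions open. Which plants admit a single static feedback that is nonovershooting and fixed-time convergent from every strictly safe state? How short can the deadline be?

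We answer both for controllable, right-invertible linear plants with unconstrained inputs. Let $T^*$ be the supremum of the lengths of intervals on which a nonzero solution of the adjoint zero dynamics can be nonnegative. Then $T^*$ is the worst-case open-loop time, and it is also the infimum of the deadlines that a smooth static feedback can meet. In particular, a stable real zero of a single-output plant rules out every deadline, whereas unstable complex zeros do not.

\subsection{Upgrading open-loop trajectories to a feedback}
We label open-loop trajectories by a bound on the remaining time, surround them with ellipsoids, and take conic hulls. The least label needed to represent a state serves as a Lyapunov function. This combines known devices: Korobov's controllability function \cite{Kor79} and the implicit Lyapunov functions of \cite{PEP15}, vertex control \cite{GC86}, convex hulls of ellipsoids \cite{HL03}, and Artstein's partition of unity \cite{Art83}.

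The difficulty is that a fixed time needs unbounded gains both near the origin and near infinity. A conic hull mixes trajectories of all sizes, so it can call for unbounded controls at states of moderate size. We therefore admit only labels above a floor that depends on the state. A trajectory may then be overtaken by a rising floor. To prevent this, we construct braking motions whose label can move either down or up while all outputs keep decreasing.

\subsection{Contributions and organization}
For the above class of plants, the paper provides
\begin{enumerate}
\item a smooth static nonovershooting stabilizer on the whole interior of the safe set for every deadline $T>T^*$, and a proof that $T<T^*$ is impossible (Theorem~\ref{thm:main});
\item a finite-time stabilizer on the largest possible open set, which covers $T^*=\infty$ (Theorem~\ref{thm:domain});
\item the same deadlines under continuous matched uncertainty with a known bound, when no output has relative degree one (Theorem~\ref{thm:robust}).
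\end{enumerate}
The criterion for $T^*<\infty$ is an open-loop condition of the kind found in \cite{Bra72,HC07}, and we do not claim it as new.

The problem is formulated in Section~\ref{sec:problem}, and $T^*$ is defined in Section~\ref{sec:prel}. Section~\ref{sec:main} contains the main result. Extensions, examples and conclusions occupy Sections~\ref{sec:ext}--\ref{sec:con}. Three technical lemmas are proved in Section~\ref{sec:app}.

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\one=(1,\dots,1)^\top$, and $\partial=d/dt$.
\item Inequalities between vectors are componentwise.
\item $\cone Z$ is the set of nonnegative combinations of points of $Z$, and $\interior Z$ is the interior of $Z$.
\item $C_c^\infty(0,L)$ denotes smooth vector functions with compact support in $(0,L)$.
\item $c$ denotes positive constants that may change between occurrences.
\end{itemize}

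\section{Problem statement}\label{sec:problem}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$. \emph{Throughout the paper, $(A,B)$ is controllable and the plant is right-invertible}, that is, the rational matrix $C(\lambda I-A)^{-1}B$ has rank $p$. A state is safe if $y\ge0$. With $C_i$ the rows of $C$, put
\begin{equation}
\mu(x)=\min_iC_ix,\qquad \Sigma=\{x:\mu(x)>0\}.
\end{equation}
The setting of \cite{PK22} is the integrator chain with $y=-x_1$.

Given $T>0$, we seek a feedback $\ufx\in C^\infty(\Sigma,\R^m)$, extended by $\ufx(\zero)=\zero$, with the following properties.
\begin{itemize}
\item[1)] For each $x_0\in\Sigma$ there is $t_*<T$ such that $x(t)\in\Sigma$ on $[0,t_*)$ and $|x(t)|+|u(t)|\to0$ as $t\to t_*$.
\item[2)] There is $c$ such that $|y(t)|\le c|x_0|$ for all $x_0\in\Sigma$ and $t\in[0,t_*)$.
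\item[3)] For each closed cone $\Gamma\subset\Sigma\cup\{\zero\}$ there is $c_\Gamma$ such that every solution with $x_0\in\Gamma$ satisfies
\begin{equation}\label{eq:stab}
|x(t)|+|u(t)|\le c_\Gamma\big(|x_0|^{1/2}+|x_0|^{3/2}\big).
\end{equation}
\end{itemize}
By 2), no solution can pass from the origin into $\Sigma$. Hence $x=\zero$ is the only continuation in $\Sigma\cup\{\zero\}$ beyond $t_*$.

The restriction to subcones in 3) cannot be removed in general. For $\dddot y=u$ with $(y,\dot y,\ddot y)(0)=(\varepsilon^3,-\varepsilon,0)$ and $0<\varepsilon<1/2$, every trajectory with $|\ddot y|\le1$ has $y(\varepsilon)<0$.

The open-loop benchmark is the minimal time $\tau(x_0)\in[0,\infty]$. It is the infimum of those $t>0$ for which some integrable control gives $x(t)=\zero$ and $y\ge0$ on $[0,t]$. By linearity, the sets
\begin{equation}
\cD_L=\{x\in\Sigma:\tau(x)<L\},\qquad 0<L\le\infty,
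\end{equation}
are convex and invariant under positive scaling.

\section{Preliminaries: Zeros and homogeneity}\label{sec:prel}

\subsection{Adjoint zero dynamics}
The problem is unaffected by deleting redundant inputs, by linear changes of state and input coordinates, and by a preliminary linear feedback. We therefore take \eqref{eq:plant} in Brunovsk\'y form, $z_j^{(n_j)}=u_j$ for $j=1,\dots,m$. Then
\begin{equation}
x=X(\partial)z,\qquad u=U(\partial)z,\qquad y=N(\partial)z
\end{equation}
with polynomial matrices $X$, $U=\diag\{\lambda^{n_j}\}$ and $N=CX$. The matrix $N$ has rank $p$. A number $\lambda$ is an \emph{invariant zero} with \emph{direction} $w_0\ne\zero$ if $w_0^\top N(\lambda)=0$. Equivalently, $w_0$ is the output part of a left null vector of $\left(\begin{smallmatrix}A-\lambda I&B\\ C&0\end{smallmatrix}\right)$.

The solutions of the adjoint zero dynamics form the space
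\begin{equation}
\cW=\{w\in C^\infty(\R,\R^p):N^\top(-\partial)w=0\}.
\end{equation}
It is shift invariant. By Lemma~\ref{lem:smith}, it is finite-dimensional and consists of analytic functions. With $\sup\emptyset=0$, define
\begin{equation}\label{eq:Tstar}
T^*=\sup\{L>0:\exists w\in\cW\setminus\{0\},\ w\ge0\text{ on }[0,L]\}.
\end{equation}

Apply a rational right inverse of $N$ to $\one$ and multiply by the square of a monic common denominator. This gives a polynomial vector $Y$ and a monic polynomial $\Delta$ of even degree with
\begin{equation}\label{eq:Y}
N(\lambda)Y(\lambda)=\Delta(\lambda)\one .
\end{equation}

\subsection{Dilated ellipsoids}
Fix matrices $F$ and $P\succ0$ with
\begin{equation}\label{eq:LMI}
P(A+BF)+(A+BF)^\top P\preceq-4P,
\end{equation}
and write $\|\xi\|=\sqrt{\xi^\top P\xi}$. Let $G$ be the diagonal matrix whose entry at the $i$-th coordinate of each chain is $n-i+1$. For one chain, $G$ generates the dilation used in \cite{PK22}. Direct computation gives, for $\varrho>0$,
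\begin{equation}\label{eq:hom}
A\varrho^{G}+B\diag\{\varrho^{\,n-n_j}\}F=\varrho^{-1}\varrho^{G}(A+BF).
\end{equation}

\section{Fixed-time stabilization without overshoot}\label{sec:main}
We first identify the open-loop limit. We then show how to turn a family of trajectories into a static feedback. Finally, we select a family that covers all of $\Sigma$.

\subsection{Open-loop nonovershooting control}

\begin{lemma}\label{lem:open}
One has $\sup_{x\in\Sigma}\tau(x)=T^*$. Moreover, $T^*=\infty$ if and only if there is a real invariant zero with a direction $w_0\ge0$. In that case $\tau(x)=\infty$ for some $x\in\Sigma$.
\end{lemma}

\begin{proof}
1) Let $w\in\cW\setminus\{0\}$ be nonnegative on $[0,L]$, and let $0<t_1<\min\{1,L\}$. Lemma~\ref{lem:kick} gives a trajectory on $[0,t_1]$, with $y\ge0$, from $\zero$ to some $x_1\in\Sigma$. Suppose that $\tau(x_1)<L-t_1$. Then this trajectory can be continued back to $\zero$, with $y\ge0$, before time $L$. Extend it by zero to $\R$. Integration by parts gives
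\[
\int_0^Lw^\top y\,dt=\int_\R\big(N^\top(-\partial)w\big)^\top z\,dt=0.
\]
The integrand on the left is nonnegative and $y>0$ near $t_1$. So the analytic function $w$ vanishes on an interval, a contradiction. Thus $\tau(x_1)\ge L-t_1$, and $\sup_\Sigma\tau\ge T^*$.

2) Let $L>T^*$. The functionals $w\mapsto\int w^\top g\,dt$, with $0\le g\in C_c^\infty(0,L)$, form a convex cone in the dual of $\cW$. This cone is the whole dual space. Otherwise it would lie in a closed half-space, and some nonzero $w\in\cW$ would be nonnegative on $[0,L]$.

Take $x_0\in\Sigma$ and any smooth trajectory from $x_0$ that vanishes near $t=L$. Let $\bar y$ be its output. Choose a smooth $\varphi\ge0$ that equals $1$ near $t=0$ and is supported where $\bar y>0$. Then $f=(1-\varphi)\bar y\in C_c^\infty(0,L)$. Pick $0\le g\in C_c^\infty(0,L)$ defining the same functional as $f$. By Lemma~\ref{lem:smith}, $g-f$ is the output of a trajectory supported in $(0,L)$. The sum of the two trajectories joins $x_0$ to $\zero$ and has output $\varphi\bar y+g\ge0$. Hence $\tau(x_0)\le L$.

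3) A real zero $\lambda$ with direction $w_0\ge0$ gives $e^{-\lambda t}w_0\in\cW$. Then $T^*=\infty$, and part 1) yields $\tau(x_1)=\infty$.

Conversely, let $T^*=\infty$. By compactness of the unit sphere of $\cW$, the closed convex cone $\cW_+$ of elements that are nonnegative on $[0,\infty)$ is nonzero. It is pointed and invariant under $e^{t\partial}$ for $t\ge0$. For large $\rho$, the invertible map $(\rho-\partial)^{-1}=\int_0^\infty e^{-\rho t}e^{t\partial}dt$ preserves $\cW_+$. By Brouwer's theorem on a compact base of the cone, this map has an eigenvector in $\cW_+$. The eigenvector has the form $e^{-\lambda t}w_0$ with $\lambda$ real, $w_0\ge0$ and $w_0^\top N(\lambda)=0$.
\end{proof}

\begin{corollary}\label{cor:siso}
Let $p=1$. If there are no invariant zeros, then $T^*=0$. If there is a real one, then $T^*=\infty$. If the zeros are the pairs $\alpha_j\pm{\rm i}\omega_j$, $\omega_j>0$, listed with multiplicity, then
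\begin{equation}
\max_j\frac{\pi}{\omega_j}\le T^*\le\sum_j\frac{\pi}{\omega_j}.
\end{equation}
\end{corollary}

\begin{proof}
Here $\cW=\ker d(-\partial)$, where $d$ is the greatest common divisor of the entries of $N$. The first two claims follow. The functions $e^{-\alpha_jt}\sin\omega_jt$ give the lower bound.

For the upper bound we use the two-impulse input shapers of \cite{SS90}. The operator $\Pi=\prod_j\big(1+e^{(\partial+\alpha_j)\pi/\omega_j}\big)$ annihilates $\cW$, because its symbol is divisible by $d(-\lambda)$. Let $w\in\cW$ be nonnegative on $[0,L]$ with $L>\sum_j\pi/\omega_j$. Then $0=(\Pi w)(t)\ge w(t)\ge0$ for small $t\ge0$, so $w=0$.
\end{proof}

Our trajectories will end on the braking motions of Lemma~\ref{lem:brake}. That lemma supplies ellipsoids in $\Sigma$, indexed by $\vartheta\in\Theta$, with centers $a(\vartheta)$ and labels $\sigma=\vartheta_0\in(0,1]$. On them the outputs decay at a rate of order $1/\sigma$, while the label can decrease or increase at unit speed. Given $\sigma_*\in(0,1]$, put
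\[
\vartheta_*=(\sigma_*,\dots,\sigma_*),\qquad a_*=a(\vartheta_*).
\]
A \emph{path} is a trajectory of \eqref{eq:plant} on a compact interval that lies in $\Sigma$ and has a continuous control.

\begin{lemma}\label{lem:path}
If $L<\infty$ and $x\in\interior\cD_L$, then a path of duration $L$ joins $x$ to a positive multiple of $a_*$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ we have $x-\varepsilon a_*\in\cD_L$. Steer this state to $\zero$ with $y\ge0$ and keep it there until time $L$. Add the trajectory $\varepsilon e^{-\rho t}a_*$ of Lemma~\ref{lem:brake}\,iii). The sum lies in $\Sigma$ and has the required endpoints. Approximate its control in $L^1$ by a continuous one, and correct the endpoint using the controllability Gramian. A close enough approximation remains in the open set $\Sigma$.
\end{proof}

\subsection{Upgrading a family of paths to a static feedback}

Let $\sigma_*<S\le\infty$. A \emph{schedule} consists of at most countably many paths $\gamma_k:[0,t_k]\to\Sigma$, numbers $s_k<S$, and a nondecreasing left-continuous function $\nu:(0,S)\to(0,\infty)$, such that:
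\begin{itemize}
\item[(S1)] $s_k-t_k>\sigma_*$, and for each $s<S$ only finitely many $k$ satisfy $s_k-t_k\le s$;
\item[(S2)] $\gamma_k(t_k)$ is either a positive multiple of $a_*$ or an interior point of $\cone\{\gamma_j(0):s_j<s_k-t_k\}$;
\item[(S3)] $C_i\dot\gamma_k(t)<\nu(s_k-t)\,\mu(\gamma_k(t))$ for all $i$, $k$, $t$.
\end{itemize}
The number $s_k-t$ is the label of $\gamma_k(t)$. Condition (S3) limits the growth of the outputs.

\begin{theorem}\label{thm:upgrade}
For every schedule there are a nonempty open convex cone $\Omega\subset\Sigma$, containing all $\gamma_k(0)$, and a feedback $\ufx\in C^\infty(\Omega,\R^m)$ with the following properties.
\begin{itemize}
\item Every solution from $\Omega$ stays in $\Omega$ until a finite time $t_*$, and $|x(t)|+|u(t)|\to0$ as $t\to t_*$.
\item If $s\in[\sigma_*,S)$ and $\zero\ne x_0\in\cone\{\gamma_k(0):s_k\le s\}$, then $t_*<s+\sigma_*$ and
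\begin{gather}
y_i(t)\le y_i(0)+\mu(x_0)\exp\int_0^s\nu(\sigma)\,d\sigma,\label{eq:growth}\\
|x(t)|+|u(t)|\le c(s)\big(y_1(t)^{1/2}+y_1(t)^{3/2}\big),\label{eq:size}
\end{gather}
where $c(s)$ does not depend on $x_0$ or $t$.
\end{itemize}
\end{theorem}

\begin{proof}
1) \emph{Cells.} Let the index $\alpha$ range over the disjoint union of $\{\vartheta\in\Theta:\vartheta_0\le\sigma_*\}$ and the intervals $[0,t_k]$. Each $\alpha$ carries data $(\sigma_\alpha,a_\alpha,b_\alpha,E_\alpha,H_\alpha)$. For $\alpha=\vartheta$ they are given by Lemma~\ref{lem:brake}, which also fixes the constants $M$ and $c_0$. For $\alpha=t\in[0,t_k]$, the vector $b_\alpha$ is the control of $\gamma_k$ at time $t$, and
\[
\sigma_\alpha=s_k-t,\quad a_\alpha=\gamma_k(t),\quad E_\alpha=\varepsilon_kI,\quad H_\alpha=\varepsilon_kF.
\]
The data are continuous in $\alpha$. By (S1), the set $\{\alpha:l\le\sigma_\alpha\le s\}$ is compact whenever $0<l<s<S$.

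Let $r(s)=(1+s)/(2+s)$. The \emph{cell} $Z(\alpha,s)$ is the ellipsoid formed by the following points $x$, each with an assigned control $u$ and velocity $v=Ax+Bu$:
\begin{equation}\label{eq:cell}
\begin{gathered}
x=a_\alpha+r(s)E_\alpha\xi,\quad u=b_\alpha+r(s)H_\alpha\xi,\quad \|\xi\|\le1.
\end{gathered}
\end{equation}
Choose $\varepsilon_k>0$ so small that, for every $s\ge0$, the cells of $\gamma_k$ lie in $\Sigma$ and satisfy
\begin{equation}\label{eq:cellnu}
C_iv<\nu(\sigma_\alpha)\mu(x),\qquad i=1,\dots,p.
\end{equation}
This is possible by (S3), since $\nu$ is lower semicontinuous. Braking cells satisfy \eqref{eq:cellnu} because $C_iv<0$ on them. Using (S2), decrease $\varepsilon_k$ further so that the \emph{last cell} of $\gamma_k$, the one with $t=t_k$, lies for every $s$ in the interior of $\cone Z(\vartheta_*,0)$ or of the cone in (S2).

Choose a continuous nondecreasing $R:[0,S)\to[c_0,\infty)$ that tends to $\infty$ at $S$, such that $|x|+|u|+|C_1v|<R(s)C_1x$ on all path cells with label at most $s$. Put
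\[
g(s)=\inf_{s\le s'<S}\{c_0/R(s')+s'-s\}.
\]
This function is positive, nonincreasing and $1$-Lipschitz. It satisfies $g\le c_0/R\le1$ and tends to $0$ at $S$. Together with Lemma~\ref{lem:brake}\,i), this shows that for $l\le g(s)$ all cells with labels in $[l,s]$ satisfy
\begin{equation}\label{eq:I1}
|C_1v|<\frac{c_0}{l}\,C_1x,\qquad |x|+|u|<\frac{c_0}{l^M}\,C_1x.
\end{equation}
Set $\delta=1/(2c_0M)$ and choose $0<h_0\le g(\sigma_*)$ with $2\pi h_0/\delta<\sigma_*$. The floor for the labels is
\begin{equation}
l(x,s)=\min\{h(C_1x),g(s)\},\quad h(y_1)=\frac{h_0}{y_1^{\delta}+y_1^{-\delta}}.
\end{equation}
Note that $2h\le h_0<\sigma_*$ and $|y_1h'(y_1)|\le\delta h(y_1)$.

2) \emph{The Lyapunov function.} For $0<l<\sigma_*$ and $l<s<S$ let
\begin{equation}
\cC(l,s)=\cone\bigcup_{l\le\sigma_\alpha\le s}Z(\alpha,s).
\end{equation}
These cones have three properties.

(a) \emph{The relation $x\in\cC(l,s)$ is closed in $(x,l,s)$.} By Carath\'eodory's theorem,
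\begin{equation}\label{eq:rep}
x=\sum_{j=1}^n\beta_jx_j,\quad\beta_j\ge0,\quad x_j\in Z(\alpha_j,s),\quad\sigma_{\alpha_j}\in[l,s].
\end{equation}
Locally in $(l,s)$, the indices range over a compact set and $C_1x_j$ is bounded away from zero. So the $\beta_j$ are locally bounded, and one can pass to limits in \eqref{eq:rep}.

(b) \emph{The relation $x\in\interior\cC(l,s)$ is open in $(x,l,s)$.} A cell with label $l$ or $s$, other than a last cell, is a limit of cells with labels in $(l,s)$. To see this, rescale $\vartheta$ or advance along the path. A last cell with label $s$ lies in the cone generated by cells with labels in $[\sigma_*,s)$. Hence the cells with labels in $(l,s)$ generate a dense convex subcone of $\cC(l,s)$, which must contain $\interior\cC(l,s)$. An interior point is therefore interior to the cone of finitely many points \eqref{eq:cell} with $l<\sigma_\alpha<s$. This persists under small changes of $(x,l,s)$.

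(c) \emph{If $l'\le l$ and $s'>s$, then $\cC(l,s)\setminus\{\zero\}\subset\interior\cC(l',s')$.} This holds because $r$ is strictly increasing.

Let $\Omega$ be the union of all the sets $\cC(l,s)\setminus\{\zero\}$. By (c), it is an open convex cone. For $x\in\Omega$ define
\begin{equation}\label{eq:V}
V(x)=\min\{s\in[2h(C_1x),S):x\in\cC(l(x,s),s)\}.
\end{equation}
The set in \eqref{eq:V} is nonempty because $g(s)\to0$ as $s\to S$. By (a), the minimum is attained and $V$ is lower semicontinuous. By (b) and (c), $V$ is upper semicontinuous.

Write $\cC_x=\cC(l(x,V(x)),V(x))$ and
\begin{align*}
\cO&=\{x\in\Omega:V(x)=2h(C_1x)\},\\
\cB&=\{x\in\Omega:x\notin\interior\cC_x\}.
\end{align*}
By (b) and the continuity of $V$, both sets are closed in $\Omega$ and $\Omega=\cO\cup\cB$.

Let $x\in\cB$, and represent it by \eqref{eq:rep} in $\cC_x$ with $\beta_1>0$. The cone $\cC_x$ contains the solid ellipsoid
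\begin{equation}\label{eq:ell}
x+\beta_1\big(Z(\alpha_1,V(x))-x_1\big),
\end{equation}
which has $x$ on its boundary. So $\cC_x$ has a unique inner unit normal $\zeta(x)$ at $x$, and $\zeta(x)^\top x=0$. By (b), any limit of normals at points of $\cB$ tending to $x$ is a normal at $x$. Thus $\zeta$ is continuous on $\cB$.

3) \emph{The feedback.} Each representation \eqref{eq:rep} of $x\in\Omega$ in $\cC_x$ yields a pair
\[
\hat a=\sum_j\beta_ja_{\alpha_j},\qquad \hat u=\sum_j\beta_ju_j,
\]
where $u_j$ is the control assigned to $x_j$. Let $\cU(x)$ be the set of these pairs. As in (a), $\cU$ is locally bounded and has a closed graph.

We impose the following conditions on a control $u$ at $x$, with $v=Ax+Bu$. The first is \eqref{eq:I1} with $l=l(x,V(x))$. The others are, for all $i$,
\begin{align}
C_iv&<\nu(V(x))\,\mu(x),\label{eq:I2}\\
C_iv&<-\frac{C_1x}{4h(C_1x)}\quad\text{if }x\in\cO,\label{eq:I3}\\
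\zeta(x)^\top Bu&>\max_{\cU(x)}\zeta(x)^\top(B\hat u-\hat a)\quad\text{if }x\in\cB.\label{eq:I4}
\end{align}
Every $\hat u$ satisfies \eqref{eq:I1} and \eqref{eq:I2}, by summation over the cells and the superadditivity of $\mu$. It satisfies \eqref{eq:I3} by Lemma~\ref{lem:brake}\,i), because for $x\in\cO$ only braking cells with $\sigma\le2h(C_1x)$ occur. If $x\in\cB$, take a maximizing pair in \eqref{eq:I4}. The centers of the cells are interior to $\cC_x$, so $\zeta(x)^\top\hat a>0$. Hence $u=\hat u$ satisfies \eqref{eq:I4} as well.

A constant control that meets these conditions at $x$ meets them near $x$. Indeed, $\cO$ and $\cB$ are closed, $\nu\circ V$ is lower semicontinuous, and the maximum in \eqref{eq:I4} is upper semicontinuous on $\cB$. All the conditions are convex in $u$. A smooth partition of unity therefore gives $\ufx\in C^\infty(\Omega,\R^m)$ that meets them everywhere.

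4) \emph{Decrease of $V$.} Let $x(t)$ be a closed-loop solution with $x(0)=x\notin\cO$. Put $s=V(x)$ and $l(t)=l(x(t),s-t)$. We claim that
\begin{equation}\label{eq:decr}
V(x(t))\le s-t\quad\text{for small }t\ge0.
\end{equation}
Wherever $l(x,V(x))=h(y_1)$, condition \eqref{eq:I1} gives
\begin{equation}\label{eq:hdot}
\Big|\frac{d}{dt}h(y_1)\Big|<\delta c_0\le\frac12.
\end{equation}
Since $g$ is $1$-Lipschitz, it follows that $l(t)\le l(0)+t$ for small $t$, whichever of $h$ and $g$ attains the minimum at $t=0$.

Represent $x$ by \eqref{eq:rep} in $\cC_x$ and discard the terms with $\beta_j=0$. Since $x\in\cB$, no $x_j$ is interior to $\cC_x$. In particular, no last cell occurs. Move each $x_j$ along a trajectory of the plant of the form
\[
x_j(t)=\eta_j(t)\big(a_{\alpha_j(t)}+r(s-t)E_{\alpha_j(t)}\xi_j(t)\big),
\]
with $\eta_j(0)=1$, $\eta_j>0$, $\|\xi_j(t)\|\le e^{-t}$ and initial control $u_j$, chosen as follows.
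\begin{itemize}
\item For a path cell, advance along the path and take $\eta_j=1$ and $\dot\xi_j=\big(A+BF+(r'/r)(s-t)\,I\big)\xi_j$. The bound on $\xi_j$ follows from \eqref{eq:LMI} and $r'/r\le1$.
\item For a braking cell, use Lemma~\ref{lem:brake}\,ii). Let the label increase if it equals $l(0)$, and decrease otherwise.
\end{itemize}
All labels then stay in $[l(t),s-t]$ for small $t$, and the braking labels do not exceed $\sigma_*$.

Replace $\xi_j(t)$ by $e^t\xi_j(t)$ in $x_j(t)$ and sum with the weights $\beta_j$. The result is a curve $\tilde x(t)\in\cC(l(t),s-t)$ with
\[
\tilde x(0)=x,\qquad\dot{\tilde x}(0)=Ax+B\hat u+x-\hat a.
\]
Write $x(t)=\tilde x(t)+t\,e(t)$. As $t\to0^+$,
\[
e(t)\to e_0=B(\ufx(x)-\hat u)-x+\hat a.
\]
By \eqref{eq:I4}, $\zeta(x)^\top e_0>0$. So, for some $\kappa>0$, the point $x+\kappa e_0$ is interior to the ellipsoid \eqref{eq:ell}, and hence to $\cC_x$. By (b), $\tilde x(t)+\kappa e(t)\in\cC(l(t),s-t)$ for small $t$. The state $x(t)$ is a convex combination of this point and $\tilde x(t)$, so it lies in the same cone. Also $s-t>2h(y_1(t))$ for small $t$. This proves \eqref{eq:decr}.

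Since $V$ is continuous, it decreases at least at unit rate while the solution is outside $\cO$.

The set $\cO$ is positively invariant. Indeed, it lies in the open set $\{V<\sigma_*\}$, on which $h<g(\sigma_*)\le g(V)$ and \eqref{eq:hdot} applies. On that set, $V-2h(y_1)$ is nonincreasing whenever it is positive. So it cannot leave the value zero.

5) \emph{Convergence and estimates.} Let $[0,t_*)$ be the maximal interval of existence in $\Omega$, and let $\max\{V(x_0),\sigma_*\}\le s<S$. The solution is outside $\cO$ on an interval $[0,\bar t)$ with $\bar t\le s$, and it lies in $\cO$ on $[\bar t,t_*)$. Either interval may be empty. By \eqref{eq:I3},
\[
t_*-\bar t\le\int_0^\infty\frac{4h(y_1)}{y_1}\,dy_1=\frac{2\pi h_0}{\delta}<\sigma_*.
\]
Hence $t_*<s+\sigma_*$.

On $[0,\bar t)$, condition \eqref{eq:I2} gives $\dot y_i\le\nu(s-t)\mu(x)$ for all $i$. Put $J(t)=\int_{s-t}^s\nu(\sigma)\,d\sigma$. Then $\mu(x(t))\le\mu(x_0)e^{J(t)}$, and integration yields $y_i(t)\le y_i(0)+\mu(x_0)(e^{J(t)}-1)$. On $[\bar t,t_*)$ all outputs decrease. This proves \eqref{eq:growth}.

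We have $V(x(t))\le s$ throughout. So, for each $\varepsilon>0$, the part of the solution with $y_1\ge\varepsilon$ lies in one cone $\cC(l,s)$. By \eqref{eq:growth}, that part lies in a compact subset of $\Omega$. A maximal solution with $t_*<\infty$ eventually stays outside every such subset. Therefore $y_1(t)\to0$ as $t\to t_*$.

Finally, $l(x,V(x))^{-M}\le g(s)^{-M}+h(y_1)^{-M}$ and $\delta M\le1/2$. So \eqref{eq:I1} gives \eqref{eq:size}, and $|x|+|u|\to0$. For $x_0$ and $s$ as in the second item of the theorem we have $V(x_0)\le s$, which completes the proof.
\end{proof}

\subsection{The sharp deadline on the whole safe set}

\begin{theorem}[Fixed-time nonovershooting stabilization]\label{thm:main}
Let the plant \eqref{eq:plant} be controllable and right-invertible, and let $T^*$ be given by \eqref{eq:Tstar}.
\begin{itemize}
\item For every $T>T^*$ there is a feedback $\ufx\in C^\infty(\Sigma,\R^m)$ with properties 1)--3) of Section~\ref{sec:problem}.
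\item If $T<T^*$, some $x_0\in\Sigma$ cannot be brought to $\zero$ by time $T$, with $y\ge0$, by any integrable control.
\item The problem is solvable for some $T$ if and only if the plant has no real invariant zero with a nonnegative direction.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:open}, only the first item needs proof. Choose $L>T^*$ and $\sigma_*\in(0,1]$ with $L+4\sigma_*\le T$. Then $\cD_L=\Sigma$. We build a schedule in levels.

1) \emph{Exhaustion of $\Sigma$.} The closed convex cones
\[
\Gamma_j=\{x:|x|\le2^j\mu(x)\}
\]
increase to $\Sigma\cup\{\zero\}$. With $\kappa_0$ from Lemma~\ref{lem:kick}, put $\theta_j=2^{2-j}(1+\kappa_0)$. Fix $j_0\ge1$ such that $\theta_{j_0}\le1$ and $\Gamma_{j_0}\ne\{\zero\}$.

For each $j\ge j_0$ choose a finite set $\cP_j$ in the open set $\{x:|x|<(2^j+1)\mu(x)\}$ with $\Gamma_j\subset\cone\cP_j$. One may take the vertices of finitely many small simplices that cover the unit vectors of $\Gamma_j$.

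Level $j_0$ consists of the paths of duration $L$ that Lemma~\ref{lem:path} provides from the points of $\cP_{j_0}$. Their initial label is $\bar s_{j_0}=L+2\sigma_*$. Choose a constant $\nu_{j_0}>0$ for which they satisfy (S3).

2) \emph{Short paths between levels.} Let $j>j_0$. Choose a smooth nondecreasing $\Phi$ on $[0,1]$ that vanishes near $0$, equals $1+\theta_j$ near $1$, and satisfies
\[
\Phi'\le(1+\Phi)\ln(2+2\theta_j).
\]
This is possible because $\ln(1+\Phi)$ has to rise only by $\ln(2+\theta_j)$. For $\bar t_j\in(0,1]$, let $\chi$ be the trajectory of Lemma~\ref{lem:kick} with output $\Phi(t/\bar t_j)\one$. For $x\in\cP_j$ set
\[
\gamma(t)=e^{At}x+\mu(x)\chi(t),\qquad0\le t\le\bar t_j.
\]
As $\bar t_j\to0$ with $j$ fixed, uniformly in $t$ and $x\in\cP_j$,
\begin{align*}
\mu(\gamma(t))&=\mu(x)\big(1+\Phi(t/\bar t_j)\big)+o(1),\\
\bar t_j\,C_i\dot\gamma(t)&=\mu(x)\Phi'(t/\bar t_j)+o(1),\\
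|\gamma(\bar t_j)|&\le(2^j+1+2\kappa_0)\mu(x)+o(1).
\end{align*}
Note that $2^{j-1}(2+\theta_j)=2^j+2+2\kappa_0$. So, for small $\bar t_j$, each $\gamma$ is a path that ends in $\interior\Gamma_{j-1}$ and satisfies
\[
C_i\dot\gamma<\nu_j\,\mu(\gamma),\qquad \nu_j=\bar t_j^{\,-1}\ln(2+3\theta_j).
\]
Decrease $\bar t_j$ so that also $\nu_j\ge\nu_{j-1}$ and $\bar t_j\le2^{j_0-j-1}\sigma_*$. Give these paths the initial label
\[
\bar s_j=\bar s_{j-1}+(1+2^{-j})\bar t_j.
\]
All their labels then lie in $(\bar s_{j-1},\bar s_j]$. Let $\nu=\nu_j$ on this interval and $\nu=\nu_{j_0}$ on $(0,\bar s_{j_0}]$. Conditions (S1)--(S3) hold with $S=\lim\bar s_j\le L+3\sigma_*$.

3) \emph{Conclusion.} Apply Theorem~\ref{thm:upgrade}. The cone $\Omega\cup\{\zero\}$ contains every $\Gamma_j$, so $\Omega=\Sigma$ and $t_*<S+\sigma_*\le T$. This is property 1).

Since $\sum_j\theta_j<\infty$, there is $c$ independent of $j$ such that
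\[
\int_0^{\bar s_j}\!\nu\,d\sigma=\nu_{j_0}\bar s_{j_0}+\!\sum_{i=j_0+1}^j\!(1+2^{-i})\ln(2+3\theta_i)\le j\ln2+c.
\]
Given $x_0\in\Sigma$, take the least $j\ge j_0$ with $x_0\in\Gamma_j$. If $j>j_0$, then $2^j\mu(x_0)<2|x_0|$. If $j=j_0$, then $2^j\mu(x_0)\le c|x_0|$. So \eqref{eq:growth} with $s=\bar s_j$ gives property 2).

Every closed cone in $\Sigma\cup\{\zero\}$ lies in some $\Gamma_j$. Hence \eqref{eq:size} and property 2) give property 3).
\end{proof}

\begin{remark}[Integrator chain]
For the plant of \cite{PK22} one has $T^*=0$. Any deadline is then met on the whole open half-space by one feedback, with no parameter depending on $x_0$ or on the past.
\end{remark}

\begin{remark}[Safety override]
The feedback $\ufx$ can take over from a nominal control at any state in $\Sigma$ without retuning. An override lasting $T$ ends at the origin, which lies on the safety boundary. Thus $T$ plays the role of the restraint time of \cite{PK22}, and the zero dynamics is brought to rest as well. We make no claim about the pointwise minimum filter used in that paper.
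\end{remark}

\section{Real zeros and matched uncertainty}\label{sec:ext}

When $T^*=\infty$, some states of $\Sigma$ cannot reach the origin safely. No open set of states in $\Sigma$ that can do so is larger than $\cD=\interior\cD_\infty$. A single smooth feedback serves all of $\cD$.

\begin{theorem}[Largest open domain]\label{thm:domain}
For a controllable, right-invertible plant, $\cD$ is nonempty. There is $\ufx\in C^\infty(\cD,\R^m)$ such that every solution from $\cD$ stays in $\cD$ until a finite time $t_*$, and $|x|+|u|\to0$ as $t\to t_*$. Estimate \eqref{eq:stab} holds on every closed cone in $\cD\cup\{\zero\}$.

If $L<T<\infty$ and a closed cone $\Gamma\subset\{\zero\}\cup\interior\cD_L$ are given, the feedback can be chosen with $t_*<T$ on $\Gamma$.
\end{theorem}

\begin{proof}
Take $S=\infty$ and $\sigma_*\in(0,1]$ with $L+3\sigma_*\le T$. Choose finitely many points of $\interior\cD_L$ whose cone contains $\Gamma$. Give their paths from Lemma~\ref{lem:path} the initial label $L+2\sigma_*$.

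Next take a countable dense subset $\{x_k\}_{k\ge1}$ of $\cD$. Each $x_k$ is interior to a simplex with vertices in $\cD$, so $x_k\in\interior\cD_{L_k}$ for some finite $L_k$. Give its path the initial label $L_k+k+\sigma_*$. Conditions (S1) and (S2) hold. Only finitely many paths have labels in any bounded interval, so a step function $\nu$ satisfies (S3).

The convex cone $\Omega$ of Theorem~\ref{thm:upgrade} contains every $x_k$, and hence contains $\cD$. It is open and $\tau$ is finite on it, so $\cD=\Omega\ne\emptyset$. By compactness, each closed cone in $\cD\cup\{\zero\}$ lies in the cone of finitely many $x_k$. The remaining claims follow from the second item of Theorem~\ref{thm:upgrade}.
\end{proof}

Now consider the uncertain plant
\begin{equation}\label{eq:pert}
\dot x=Ax+B\big(u+f(t,x)\big),\qquad|f(t,x)|\le\bar f(x),
\end{equation}
where $f$ is continuous and unknown, and $\bar f\in C(\R^n)$ is known. No growth condition is imposed on $\bar f$.

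\begin{theorem}[Matched uncertainty]\label{thm:robust}
Let $(A,B,C)$ be controllable and right-invertible, with $CB=0$, and let $T>T^*$. There are $\ufx\in C^\infty(\Sigma,\R^m)$ and $c>0$ such that properties 1)--3) hold for all solutions of \eqref{eq:pert} up to their arrival at the origin, uniformly in $f$, with $|u|$ replaced by $\max\{0,|u|-c\bar f(x)\}$.
\end{theorem}

\begin{proof}
Passing to Brunovsk\'y form multiplies $\bar f$ by a constant. In the proof of Theorem~\ref{thm:upgrade}, modify the conditions of part 3) in two ways. Replace $|u|$ in \eqref{eq:I1} by $\max\{0,|u|-\bar f(x)\}$, and add $\bar f(x)|B^\top\zeta(x)|$ to the right side of \eqref{eq:I4}. The conditions remain convex in $u$, and they still persist locally in $x$.

If $x\in\cB$ and $B^\top\zeta\ne\zero$, they are met by the earlier choice of $u$ plus $\bar f\,B^\top\zeta/|B^\top\zeta|$. This uses $CB=0$, which makes each $C_iv$ independent of $u$ and $f$. At all other points the earlier choice works.

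For the resulting feedback, $\ufx+f$ satisfies the original inequality \eqref{eq:I4}. Solutions of \eqref{eq:pert} are continuously differentiable, so parts 4) and 5) apply to each of them. The schedule of Theorem~\ref{thm:main} completes the proof.
\end{proof}

If $\bar f(\zero)=0$, the solution continues by $x=\zero$ after $t_*$. Otherwise, staying at the origin requires an equivalent control, as in a sliding mode.

\section{Examples}\label{sec:ex}

\subsection{Overhead crane}
Let $y$ and $z$ be the horizontal positions of a trolley and its payload, measured from the target. The linearized model is
\[
\ddot y=u,\qquad\ddot z=\omega^2(y-z),
\]
where $\omega$ is the pendulum frequency. Suppose the target is at the end of the rail, so that $y\ge0$ is required. Since $y=z+\omega^{-2}\ddot z$, the zeros are $\pm{\rm i}\omega$ and $T^*=\pi/\omega$.

For any deadline longer than half a swing period, one smooth feedback therefore parks the trolley and removes the sway from every state with $y>0$. No controller can guarantee a deadline shorter than half a period. If the constraint is $z\ge0$ instead, there are no zeros and every deadline is achievable.

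\subsection{Real zeros}
The plant $\ddot z=u$, $y=\dot z+z$ has the stable zero $-1$. Along a safe trajectory $e^tz(t)$ is nondecreasing, so no state with $z>0$ reaches the origin. Minimum phase is thus not sufficient.

In contrast, the plant $\ddot y_1=u_1$, $\ddot y_2=u_2$, $\dot z=z+y_1-y_2$ has the unstable zero $1$, with direction $(1,-1)^\top$. The space $\cW$ is spanned by $e^{-t}(1,-1)^\top$, so $T^*=0$. Every deadline is achievable without overshoot in either output.

\section{Conclusions}\label{sec:con}
For controllable, right-invertible linear plants with unconstrained inputs, smooth static feedback has the same infimal worst-case time to the origin without overshoot as open-loop control. That time is the quantity \eqref{eq:Tstar}, which is determined by the adjoint zero dynamics. The feedback comes from a partition of unity, and we give neither a closed formula nor an efficient algorithm for it. The borderline deadline $T=T^*$ and plants that are not right-invertible are not treated.

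\section{Appendix}\label{sec:app}

\subsection{Trajectories with prescribed outputs}

\begin{lemma}\label{lem:smith}
The space $\cW$ is finite-dimensional and consists of analytic functions. If $f\in C_c^\infty(0,L)$ and $\int w^\top f\,dt=0$ for all $w\in\cW$, then $f=N(\partial)z$ for some $z\in C_c^\infty(0,L)$.
\end{lemma}

\begin{proof}
The Smith form gives $N=U_1\,[\,\diag\{d_i\}\ \ 0\,]\,U_2$, with $U_1,U_2$ unimodular and $d_i\ne0$. Unimodular differential operators are bijections of $C^\infty(\R)$, of $C_c^\infty(0,L)$, and of the exponential polynomials. Integration by parts therefore reduces both claims to the case where $N$ is a nonzero scalar polynomial $d$.

The first claim is then clear, and so is the second if $d$ is constant. Otherwise, the causal solution of $d(\partial)z=f$ is $z(t)=\int_0^t\Psi(t-t')f(t')\,dt'$, where $d(\partial)\Psi=0$ on $\R$. The function $t'\mapsto\Psi(t-t')$ belongs to $\cW$. Hence $z$ vanishes to the right of the support of $f$.
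\end{proof}

\begin{lemma}\label{lem:kick}
There is $\kappa_0>0$ with the following property. Let $t_1\in(0,1]$, and let the scalar function $\varphi\in C^\infty[0,t_1]$ vanish near $0$ and be constant near $t_1$. Then some smooth trajectory $\chi$ satisfies $\chi(0)=\zero$, $C\chi=\varphi\one$ and $|\chi(t_1)|\le\kappa_0\max|\varphi|$.
\end{lemma}

\begin{proof}
Solve $\Delta(\partial)\psi=\varphi$ with $\psi=0$ near $t=0$, and put $\chi=(XY)(\partial)\psi$. By \eqref{eq:Y}, $C\chi=\varphi\one$. Polynomial division gives $XY=X_1\Delta+X_2$ with $\deg X_2<\deg\Delta$. Thus
\[
\chi(t_1)=X_1(0)\varphi(t_1)+\big(X_2(\partial)\psi\big)(t_1).
\]
By variation of constants, the derivatives of $\psi$ of order less than $\deg\Delta$ are bounded by $c\max|\varphi|$, uniformly in $t_1\le1$.
\end{proof}

\subsection{Braking motions}
Let $M\ge1$ be the degree of the polynomial vector $UY$. It exceeds the degrees of $XY$ and $\Delta$. Define
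\[
\Theta=\Big\{\vartheta=(\vartheta_0,\dots,\vartheta_M):0<\vartheta_0\le1,\ \tfrac12\le\tfrac{\vartheta_{i-1}}{\vartheta_i}\le2\ \ \forall i\Big\}
\]
and write $\sigma=\vartheta_0$.

\begin{lemma}\label{lem:brake}
There are $c_0\ge1$ and continuous maps $a,b,E,H$ on $\Theta$, with values in $\R^n$, $\R^m$, the invertible $n\times n$ matrices and $\R^{m\times n}$ respectively, such that the following holds.
\begin{itemize}
\item[i)] Let $\|\xi\|\le1$, $x=a+E\xi$, $u=b+H\xi$ and $v=Ax+Bu$. Then $x\in\Sigma$ and, for all $i$,
\begin{gather*}
C_iv<-\frac{C_1x}{2\sigma},\qquad|C_1v|<\frac{c_0}{\sigma}C_1x,\\
|x|+|u|<\frac{c_0}{\sigma^M}C_1x.
\end{gather*}
\item[ii)] Let $\vartheta\in\Theta$, $\|\xi\|\le1$ and $\varsigma=\pm1$, with $\varsigma=-1$ if $\sigma=1$. Let $r(t)>0$ be smooth with $|\dot r|\le r$. For small $t\ge0$ there are smooth $\vartheta(t)\in\Theta$, $\eta(t)>0$ and $\xi(t)$, starting from $\vartheta$, $1$ and $\xi$, such that $\vartheta_0(t)=\sigma+\varsigma t$, $\|\xi(t)\|\le e^{-t}$, and $\eta(a+rE\xi)$ is a trajectory with control $\eta(b+rH\xi)$.
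\item[iii)] If $\vartheta=(\sigma,\dots,\sigma)$, then $e^{-\rho t}a(\vartheta)$, $t\ge0$, is a trajectory for some $\rho>0$.
\end{itemize}
\end{lemma}

\begin{proof}
1) \emph{Centers.} Put $q_i=\vartheta_{i-1}/\vartheta_i$ for $i=1,\dots,M$. For $\varsigma\in\{-1,0,1\}$ and a constant $K\ge1$, consider
\begin{equation}\label{eq:filter}
\dot\vartheta_0=\varsigma,\qquad\dot\vartheta_i=5^i(q_i-1),\qquad\dot\psi=-K\psi/\vartheta_M,
\end{equation}
with $\psi(0)>0$. On $\Theta$ we have $|\dot\vartheta_{i-1}|\le5^{i-1}$ and $\vartheta_i\dot q_i=\dot\vartheta_{i-1}-q_i\dot\vartheta_i$. Hence $\dot q_i<0$ at $q_i=2$ and $\dot q_i>0$ at $q_i=1/2$. So $\vartheta(t)$ stays in $\Theta$ while $\vartheta_0(t)\in(0,1]$.

For $j\le M$ we have $\psi^{(j)}=\psi\,\vartheta_M^{-j}Q_j$, where
\[
Q_0=1,\qquad Q_{j+1}=-(K+j\dot\vartheta_M)Q_j+\vartheta_M\dot Q_j.
\]
For $i\ge2$, the quantity $\vartheta_M\dot q_i$ is a smooth function of $q_{i-1},\dots,q_M$. By induction, $Q_j$ is a polynomial in $K$ with leading term $(-K)^j$, whose coefficients are smooth functions of the $q_i$ with $i\ge M-j+2$. In particular, these coefficients are bounded on $\Theta$ and do not involve $\varsigma$.

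Take the trajectory $z=Y(\partial)\psi$. By \eqref{eq:Y}, all its outputs equal $\Delta(\partial)\psi$. The polynomial $\Delta$ is monic of even degree $d_0\le M-1$, and $2^{-M}\sigma\le\vartheta_M\le2^M\sigma$. Therefore, uniformly on $\Theta$ as $K\to\infty$,
\begin{align*}
y_1&=\psi\,(K/\vartheta_M)^{d_0}\big(1+O(1/K)\big),\\
\dot y_1&=-\psi\,(K/\vartheta_M)^{d_0+1}\big(1+O(1/K)\big).
\end{align*}
Fix a large $K$ and set $a=x/y_1$, $b=u/y_1$ and $\rho=-\dot y_1/y_1$. These are smooth functions of $\vartheta$ alone, and
\begin{equation}\label{eq:centers}
\begin{gathered}
Ca=\one,\qquad C(Aa+Bb)=-\rho\one,\\
2/\sigma\le\rho\le c_1/\sigma,\qquad|a|+|b|\le c_1\sigma^{-M}
\end{gathered}
\end{equation}
for some $c_1$. Along \eqref{eq:filter}, let $\dot\eta=-\rho\eta$ with $\eta(0)=1$. Then $\eta a$ is a trajectory with control $\eta b$. For $\varsigma=0$, the point $(\sigma,\dots,\sigma)$ is an equilibrium of the $\vartheta$-equations, which proves iii).

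2) \emph{Ellipsoids.} Put $K_1=c_1+\|G\|+2$, where $\|G\|$ is the induced norm, and
\[
E=\varepsilon(\sigma/K_1)^G,\qquad H=\varepsilon\diag\{(\sigma/K_1)^{n-n_j}\}F.
\]
Both matrices are $O(\varepsilon)$ uniformly on $\Theta$. For small $\varepsilon>0$, the points in i) satisfy $1/2\le C_ix\le2$ and $|C_iv+\rho|\le1/2$. Together with \eqref{eq:centers}, this proves i).

By \eqref{eq:hom}, the function $\eta rE\xi$ is a trajectory with control $\eta rH\xi$ provided that
\[
\dot\xi=\Big[\frac{K_1}{\sigma}(A+BF)+\Big(\rho-\frac{\dot r}{r}\Big)I-\frac{\varsigma}{\sigma}G\Big]\xi,
\]
where $\sigma=\vartheta_0(t)$. By \eqref{eq:LMI} and the choice of $K_1$, the solution satisfies $\|\xi(t)\|\le e^{-t}\|\xi(0)\|$. Adding the trajectory $\eta a$ proves ii).
\end{proof}

\end{document}
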